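# Action Volatility at Long Horizons in a Slowly Changing World

Claude

*Autonomous unpublished manuscript*

**Abstract.** When rational agents learn from one another about a changing state, their actions can switch more often than the state does. We ask whether this excess volatility remains when actions are compared many periods apart. We consider sequential social learning with a symmetric binary Markov state and a fixed symmetric signal distribution, in the limit where the state changes rarely and the horizon is long. If signals are binary or continuously distributed, the excess disappears: the ratio of action volatility to state volatility is asymptotically at most one. We compute this ratio exactly. For bounded continuous signals, and horizons much shorter than the typical life of a state, it lies between $1/(1+\log 2)$ and $1$. It equals $1$ precisely when beliefs in the fixed-state model never overshoot the cascade boundary, and the same constant governs the long-run frequency of mistakes. An example shows that some restriction on signals is needed.

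## 1. Introduction

Rational imitation is a leading explanation for fads. In the canonical model of social learning with binary signals and a slowly changing state, Huang (2022) shows that consecutive agents disagree more often than consecutive states do. By this measure, behavior is more volatile than the conditions it responds to.

A count of switches, however, treats a brief hesitation and a durable change of practice alike. Consider a sequence of firms, each choosing between two technologies. An analyst who sees every decision may record many switches during a short spell of disagreement. An analyst who surveys the industry once a year will usually miss that spell and record only whether the prevailing technology has changed. Does the second analyst also find that behavior is excessively volatile?

To answer this question, we compare how often actions $k$ periods apart differ with how often states $k$ periods apart differ. We fix a symmetric signal distribution, let the switching probability $\varepsilon$ of the state tend to zero, and let $k$ tend to infinity, however slowly.

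Our main result (Theorem 1) is that, for binary signals and for all continuous signals, the excess volatility vanishes in this limit. It is often reversed. For example, suppose signals are binary and correct with probability $0.8$. For small $\varepsilon$, actions switch more than $2.4$ times as often as the state from one period to the next. At horizons with $1\ll k\ll 1/\varepsilon$, they change only about $0.83$ times as often.

Theorem 2 gives the limiting ratio as a function of the horizon. For bounded continuous signals and $1\ll k\ll1/\varepsilon$, the ratio is
$$
\rho=\frac{1}{1+\mathbb E[\log (B/b)]},
$$
where $b$ is the strength of the strongest private signal and $B$ is the limiting strength of the public belief when the state is fixed. If the fixed-state belief never jumps past the cascade boundary, then $B=b$ and $\rho=1$. Society then makes lasting changes exactly as often as the world does, even if its actions are barely correlated with the state.

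The idea behind the proof is that, with bounded signals, a herd can be broken only when the public belief is at the edge of the cascade region. A dissent there cancels almost all public information. Society starts afresh, switches back and forth briefly, and settles on a new herd whose direction is a fair coin toss. These brief episodes produce the excess volatility. Their frequency is tied to that of state changes, because the public belief must revert to the prior at the same average rate as the state.

Finally, we obtain the limiting frequency of mistakes, and we show that public signals make the long-horizon ratio equal to one.

### Related Literature

We build on the herding models of Banerjee (1992), Bikhchandani, Hirshleifer, and Welch (1992), and Smith and Sørensen (2000). Moscarini, Ottaviani, and Smith (1998) introduce a Markov state into the binary-signal model and bound the length of cascades.

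The closest paper is Huang (2022), which orders state, action, and signal volatility in that model at horizon one. She asks whether the ordering is driven by rapid switching near the uniform belief, and reports simulations in which it survives the removal of consecutive switches. Our results show that it does not survive a lengthening of the horizon, and they allow for general continuous signals. We borrow two tools from her paper. Lemma 1 is a multi-period version of an identity in the proof of her Proposition 3, and we follow her in using a martingale strong law to turn durations into frequencies.

Lévy, Pęski, and Vieille (2024) study a changing state when a continuum of agents sample past actions. When the state is nearly persistent, they find long phases of consensus with swift transitions, and welfare that can fall short of its fixed-state level. Dasaratha, Golub, and Hak (2023) study learning about a moving Gaussian state on a network. Both papers focus on the quality of information aggregation, under observation structures different from ours.

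For a fixed state, Herrera and Hörner (2012) study which signal distributions allow beliefs to enter the cascade region. Hann-Caruthers, Martynov, and Tamuz (2018) relate the growth of the public belief to the probability of dissent. Inequality (A.3) below is a relation of this kind for a changing state. Comparing volatility across sampling intervals is familiar in finance (Andersen, Bollerslev, Diebold, and Labys, 2000).

## 2. Model

The state $\theta_t\in\{-1,+1\}$, $t=1,2,\ldots$, is a Markov chain with a uniform initial distribution. It switches with probability $\varepsilon\in(0,1/2)$ each period, and we write $\lambda:=1-2\varepsilon$. Agent $t$ sees the history $h_{t-1}=(a_1,\ldots,a_{t-1})$ and a private signal $y_t$. She chooses $a_t\in\{-1,+1\}$ to maximize the probability of matching $\theta_t$.

Signals are independent given the states. We label each signal by the expectation of the state that it induces under a uniform prior. Thus, given the states, $y_t$ has law $(1+\theta_t y)\,\mu(dy)$, where $\mu$ is a probability measure on $[-1,1]$. Throughout, $\mu$ is symmetric about zero and does not depend on $\varepsilon$. Let $b>0$ be the largest point of its support, and let
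$$
\bar b:=\frac{2b}{1+b^2}.
$$

Signals are *bounded* if $b<1$ and *continuous* if $\mu$ has no atoms. They are *binary*, with precision $\alpha\in(1/2,1)$, if $\mu$ is supported on $\pm b=\pm(2\alpha-1)$. They are *regular* if they are bounded and $\mu$ has no atoms in $(-b,b)$. Both binary signals and bounded continuous signals are regular.

### Agents' Behavior

We call $x_t:=\mathbb E[\theta_t\mid h_{t-1}]$ the *public belief* and $u_t:=|x_t|$ the public *confidence*. The posterior mean of agent $t$ is $(x_t+y_t)/(1+x_ty_t)$, so she chooses the sign of $x_t+y_t$. As in Huang (2022), an indifferent agent copies her predecessor; we set $a_0=+1$.

Agent $t$ *conforms* if $a_t=a_{t-1}$ and *dissents* otherwise. The *cascade region* is $\{u\ge b\}$.

### The Static Benchmark

For regular signals, the *benchmark* is the same model with $\varepsilon=0$ and with indifferent agents following their own signals. The tie-breaking rule is irrelevant when signals are continuous.

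The benchmark belief $\hat x_t$ is a bounded martingale, so it has a limit $\hat x_\infty$. Let $B:=|\hat x_\infty|$. We check in Section 5 that $b\le B\le\bar b$. By symmetry, the sign of $\hat x_\infty$ is fair and independent of $B$.

## 3. Volatility at Long Horizons

For a horizon $k\ge1$, define
$$
\mathcal Q^k_a(n):=\frac1n\sum_{t=1}^n\mathbf 1(a_t\ne a_{t+k}).
$$
By the ergodic theorem, the corresponding frequency for the state converges almost surely to
$$
v_k:=\frac{1-\lambda^k}{2}.
$$

Let $\underline{\mathcal R}_k$ be the largest constant, and $\overline{\mathcal R}_k$ the smallest, such that
$$
\underline{\mathcal R}_k\,v_k\le\liminf_{n\to\infty}\mathcal Q_a^k(n)\le\limsup_{n\to\infty}\mathcal Q^k_a(n)\le\overline{\mathcal R}_k\,v_k\quad\text{almost surely}.
$$
Along a sequence of pairs $(\varepsilon,k)$, we write $\mathcal R_k\to R$ if both constants converge to $R$. Huang's theorem implies that $\underline{\mathcal R}_1\geq1$ for binary signals with $\varepsilon<\alpha(1-\alpha)$, and her proof gives strict inequality.

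## 4. The Main Result

**Theorem 1.** *Suppose signals are binary or continuous. If $\varepsilon\to0$ and $k\to\infty$, at any relative rate, then*
$$
\limsup\overline{\mathcal R}_k\le1 .
$$
*If signals are also bounded, then at horizon one,*
$$
\liminf_{\varepsilon\to0}\underline{\mathcal R}_1>\frac{3}{1+\log2}>1 .
$$

Thus, for small $\varepsilon$, excess volatility at horizon one extends to all bounded continuous signals. It does not extend to any horizon that grows as the state becomes more stable.

To describe the limit exactly, suppose signals are regular, and let
$$
p:=(1-b^2)\,\mu(\{b\}),\qquad \Delta:=-\log(1-p).
$$
Here $p$ is the probability of dissent as confidence approaches $b$ from below. Let $Z$ be a standard exponential variable, independent of $B$, rounded down to a multiple of $\Delta$. There is no rounding if $p=0$. Define
$$
H:=\log(B/b)+Z,\qquad \rho:=\frac1{\mathbb E[H]},
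$$
and
$$
R(r):=\frac{\mathbb E[\min(H,r)]}{(1-e^{-r})\,\mathbb E[H]}\quad(0<r<\infty),\qquad R(0):=\rho,\qquad R(\infty):=1.
$$
As we will see, $H$ is the limiting duration of a herd, in units of $1/(2\varepsilon)$ periods.

**Theorem 2.** *Suppose signals are regular. If $\varepsilon\to0$, $k\to\infty$, and $2\varepsilon k\to r\in(0,\infty]$, then $\mathcal R_k\to R(r)$. If signals are also binary or continuous, the same holds for $r=0$.*

The next result evaluates this limit.

**Proposition 1.**

*(i) Suppose signals are bounded and continuous. If $B=b$ almost surely, as happens when $\mu$ is uniform on $[-b,b]$, then $R\equiv1$. Otherwise, $R(r)<1$ for every $r\in[0,\infty)$. The infimum of $\rho$ over these signals is $1/(1+\log2)$, and it is not attained.*

*(ii) Suppose signals are binary, so that $p=2\alpha(1-\alpha)$. Then*
$$
\rho=\frac{p}{-\log(1-p)}\in\Big(\frac1{2\log2},\,1\Big).
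$$
*For $r\in(0,\infty)$ we have $R(r)\le1$, with equality exactly at the multiples of $\Delta$.*

*(iii) There are regular signals for which $\rho>1$ and $R(r)>1$ for all small $r>0$.*

Part (iii) shows that the assumption in Theorem 1 cannot simply be dropped. The example adds small atoms at $\pm b$ to a continuous distribution.

## 5. Analysis

We first derive an identity that holds for all signals. We then divide the history into cycles and describe their limit. Proofs are in the appendix.

### 5.1. Belief Dynamics

For $u\in[0,1)$, let
$$
\pi(u):=\int_{y>u}(1-uy)\,\mu(dy),\qquad g(u):=\int_{y>u}(y-u)\,\mu(dy).
$$
We have $\pi\le1/2$, and $g$ is continuous and nonincreasing. Both functions are positive below $b$ and vanish in the cascade region.

Suppose $a_{t-1}=+1$ and $x_t=u\ge0$. Agent $t$ dissents when $y_t<-u$. By symmetry, this has probability $\pi(u)$, and $\mathbb E[\theta_t\mathbf 1(\text{dissent})\mid h_{t-1}]=-g(u)$. It follows by induction that $x_{t+1}=a_tu_{t+1}$, where
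$$
u_{t+1}=\begin{cases}\lambda\Phi(u_t)&\text{if agent } t \text{ conforms},\\ \lambda\Psi(u_t)&\text{if she dissents},\end{cases}
\qquad \Phi(u):=\frac{u+g(u)}{1-\pi(u)},\quad \Psi(u):=\frac{g(u)}{\pi(u)}. \tag{5.1}
$$
In particular,
$$
\mathbb E[u_{t+1}\mid h_{t-1}]=\lambda\big(u_t+2g(u_t)\big). \tag{5.2}
$$
Since $\Phi$ and $\Psi$ are averages of absolute posterior means,
$$
\Phi(u)\le\bar b,\qquad \Psi(u)\le\frac{b-u}{1-ub}\le b\qquad\text{for }u<b. \tag{5.3}
$$
Hence $u_t\le\bar b$ for all $t$.

For regular signals, $\pi$, $\Phi$, and $\Psi$ are continuous on $[0,b)$, with $\pi(0)=1/2$ and $\Phi(0)=\Psi(0)$. Their left limits at $b$ are $p$, $b/(1-p)$, and $0$. The benchmark follows (5.1) with $\lambda=1$, using these left limits at $u=b$. Summing (5.2) for the benchmark gives $\sum_t g(|\hat x_t|)<\infty$ almost surely, so $b\le B\le\bar b$.

**Lemma 1.** *For every $\mu$, $\varepsilon$, and $k$, almost surely,*
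$$
\frac1n\sum_{t=1}^n\Big[u_{t+k+1}\mathbf 1(a_t\ne a_{t+k})-v_k\,u_t\Big]\to0 .
$$

In words, the volatility ratio is average confidence divided by the average confidence that follows a change of action. At horizon one, the latter is low because a dissent works against the public belief. At long horizons, confidence has had time to recover. This gives the following bounds.

**Proposition 2.** *For every symmetric $\mu$, if $\varepsilon\to0$ and $k\to\infty$, then*
$$
\frac{1+b^2}{2}\le\liminf\underline{\mathcal R}_k\le\limsup\overline{\mathcal R}_k\le\frac2{1+b^2}.
$$
*In particular, $\mathcal R_k\to1$ if signals are unbounded.*

### 5.2. Contests and Herds

Now suppose signals are regular, and fix a sequence with $\varepsilon\to0$ and $k\to\infty$. Let $k_*:=\min(k,1/\varepsilon)$. Given a tolerance $\eta>0$, define
$$
(b^*,\kappa):=\begin{cases}\big(b-\eta,\ \eta/(1-b^2)\big)&\text{if }p=0,\\ \big(b+\eta,\ 2\varepsilon/(1-b^2)\big)&\text{if }p>0.\end{cases}
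$$

We divide time into *cycles*, the first of which starts in period one. Let $\tau$ be the first period of a cycle with $u_\tau\ge b^*$. The periods of the cycle before $\tau$ form its *contest*. Its *herd* runs from $\tau$ up to and including the next dissent, which ends the cycle. Denote the length of the contest by $N$, the length of the cycle by $L$, and the direction of the herd by $\sigma:=a_{\tau-1}$.

**Proposition 3.** *One can choose $\eta\to0$ so that, for all small $\varepsilon$, every cycle starts with confidence at most $\kappa$ and the following statements hold. In (i), (iii), and (iv), we condition on the history at the start of the cycle, and the limits are uniform over such histories.*

*(i) The pair $(\sigma,2\varepsilon L)$ converges in law to $(\xi,H)$, where $\xi$ is a fair sign independent of $H$. Moreover, $H>0$ almost surely.*

*(ii) Uniformly over all histories, the time remaining in the current cycle has conditional second moment $O(\varepsilon^{-2})$.*

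*(iii) $\mathbb E[N]=o(1/\varepsilon)$. If signals are binary or continuous, then $\mathbb E[N]=o(k_*)$.*

*(iv) $2\varepsilon\,\mathbb E\big[\sum_{t\in\text{cycle}}u_t\big]\to\mathbb E[B]$.*

On the time scale $1/(2\varepsilon)$, the action is therefore redrawn by a fair coin at independent intervals distributed as $H$. On the same scale, the state is redrawn by a fair coin at standard exponential intervals. When signals are continuous and $B=b$, the two limiting processes have the same law.

### 5.3. Proof Sketch of Theorems 1 and 2

Two dates $k$ periods apart almost always show the same action if they fall in the same cycle. If they fall in different cycles, they disagree about half of the time. A cycle of length $L$ contains $\min(L,k)$ dates $t$ for which $t+k$ lies in a later cycle. Hence the frequency of disagreement is approximately
$$
\frac{\mathbb E[\min(L,k)]}{2\,\mathbb E[L]},
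$$
which leads to Theorem 2. At horizon one, each cycle contributes its final dissent, and its first agent also dissents with probability close to $1/2$. This gives a ratio of at least $3\rho$.

The decomposition also explains why removing consecutive switches does not remove the excess. The dissents that end herds are still counted, and their frequency is asymptotically $2\rho\varepsilon>\varepsilon$. Half of them, however, are followed by a return to the old herd.

## 6. Mistakes and Public Signals

In the benchmark, the probability of a correct action converges to $(1+\mathbb E[B])/2$. Slow change multiplies the advantage over random guessing by $\rho$.

**Proposition 4.** *Suppose signals are regular. As $\varepsilon\to0$, the lower and upper limits in $n$ of $\frac1n\sum_{t=1}^n\mathbb P[a_t=\theta_t]$ both converge to*
$$
\frac{1+\rho\,\mathbb E[B]}{2}.
$$

If continuous signals overshoot the cascade boundary, then arbitrarily slow change causes a loss of accuracy that is bounded away from zero. For the signals in Proposition 1(iii), agents are instead more often right in a slowly changing world than in the benchmark.

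Next, suppose that agents observe all past signals.

**Proposition 5.** *With public signals and any symmetric $\mu$, if $\varepsilon\to0$ and $k\to\infty$, then $\mathcal R_k\to1$.*

Huang (2022) shows that publishing signals can raise or lower volatility at horizon one, in regimes where precision varies with $\varepsilon$. For fixed binary or continuous signals, Theorem 1 and Proposition 5 show that it never lowers the limiting ratio at long horizons.

## 7. Conclusion

In a slowly changing world with symmetric binary or continuous signals, excess action volatility is confined to short horizons. At long horizons, actions are asymptotically no more volatile than the state, and the exact ratio can be computed from the static model.

Several questions remain. Our results are limits, and we do not determine the horizon at which the reversal sets in for a given $\varepsilon$. For signals with atoms inside $(-b,b)$, we have only the bounds of Proposition 2. We also do not treat asymmetric environments or more than two states, where a dissent need not return society to a symmetric position.

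## Appendix A. Omitted Proofs

Constants $C$ depend only on $\mu$. We repeatedly use the following *strong law*. Suppose $(X_i)$ has uniformly bounded second moments, $(\mathcal F_i)$ is a filtration, and $X_i$ is $\mathcal F_{i+m}$-measurable for a fixed $m$. Then
$$
\frac1n\sum_{i=1}^n\big(X_i-\mathbb E[X_i\mid\mathcal F_i]\big)\to0\quad\text{almost surely}.
$$
This is the strong law for martingale differences (Feller, 1971, Chapter VII), applied to each residue class modulo $m$.

**Proof of Lemma 1.** Since $x_{t+k+1}=a_{t+k}u_{t+k+1}$,
$$
2u_{t+k+1}\mathbf 1(a_t\ne a_{t+k})=u_{t+k+1}-a_tx_{t+k+1}.
$$
By iterated expectations, $\mathbb E[a_tx_{t+k+1}\mid h_t]=a_t\lambda^kx_{t+1}=\lambda^ku_{t+1}$. Average over $t$ and apply the strong law. ∎

**Proof of Proposition 2.** Fix $\delta\in(0,b)$. By (5.2) and the strong law, the average of $\lambda g(u_t)-\varepsilon u_t$ tends to zero. So the upper long-run frequency of $\{u_t<b-\delta\}$ is at most $f:=\varepsilon/(\lambda g(b-\delta))$. Since $u_t\le\bar b$, Lemma 1 gives, almost surely,
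$$
\frac{(b-\delta)(1-f)}{\bar b}\,v_k\le\liminf_n\mathcal Q^k_a(n)\le\limsup_n\mathcal Q_a^k(n)\le\frac{\bar b}{b-\delta}\,v_k+f. \tag{A.1}
$$
Now $v_k/\varepsilon=\sum_{j<k}\lambda^j\to\infty$, so $f/v_k\to0$. Divide by $v_k$, take limits, and let $\delta\to0$. ∎

**Proof of Proposition 3.** If $p=0$, choose $\eta\to0$ so slowly that
$$
k_*\,g(b-\eta/2)\to\infty. \tag{A.2}
$$
Then $\varepsilon=o(g(b-\eta/2))$, and hence $\varepsilon=o(\eta)$. If $p>0$, we choose $\eta$ in Step 3. Throughout, $\varepsilon$ is sufficiently small. The arguments apply to any sequence of admissible starting beliefs, which gives uniformity.

*Step 1: Herds.* Let $w_0\ge b^*$ be the confidence at the start of a herd. Until the first dissent, confidence follows the deterministic sequence $w_{n+1}=\lambda\Phi(w_n)$.

If $p=0$, then $w_n\ge b-\eta$ for all $n$. Indeed, on $[b-\eta,b-\eta/2]$ we have $\lambda\Phi(u)\ge\lambda(u+g(u))\ge u$. Above this interval, $\lambda\Phi(u)\ge u-2\varepsilon\ge b-\eta$.

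If $p>0$, then for $u<b$,
$$
\Phi(u)-u\ge g(u)+u\pi(u)\ge p(b-u)+up=pb.
$$
So a conforming action below $b$ raises confidence by at least $pb/2$, and $w_n\ge\lambda b$ for all $n$.

In both cases, $w_n\ge b/2$, and (5.3) gives $g(w_n)\le\kappa\,\pi(w_n)$. In particular, the next cycle starts with confidence at most $\kappa$.

Let $P_n:=\prod_{i<n}(1-\pi(w_i))$ be the probability that the herd lasts more than $n$ periods. By (5.1),
$$
\frac{\lambda^nw_0}{w_n}=\prod_{i<n}\frac{1-\pi(w_i)}{1+g(w_i)/w_i}.
$$
With $\gamma:=2\kappa/b\to0$, we have $1+g(w_i)/w_i\le1+\gamma\pi(w_i)\le(1-\pi(w_i))^{-\gamma}$. Therefore
$$
P_n^{1+\gamma}\le\frac{\lambda^nw_0}{w_n}\le P_n. \tag{A.3}
$$
The second inequality holds for a run of conforming actions from any positive confidence.

Since $1/4\le w_0/w_n\le4$, (A.3) implies $P_n\le2\lambda^{n/2}$. The same bound holds from any point within a herd. It also follows that
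$$
\lambda^nw_0\le P_nw_n\le4^\gamma\lambda^{(1-\gamma)n}w_0 .
$$
Summing over $n$ gives
$$
2\varepsilon\,\mathbb E\Big[\sum_{t\in\text{herd}}u_t\,\Big|\,w_0\Big]=w_0+o(1). \tag{A.4}
$$

Now suppose $w_0\to\beta\in[b,\bar b]$. We claim that $2\varepsilon$ times the length of the herd converges in law to $\log(\beta/b)+Z$.

If $p=0$, then $w_n=\lambda^nw_0$ until the sequence first falls below $b$. From then on it stays between $b-\eta$ and $\sup_{[b-\eta,b]}\Phi$, both of which tend to $b$. Hence $w_n\to\max(\beta e^{-z},b)$ when $2\varepsilon n\to z<\infty$. By (A.3), $P_n\to\min(1,\beta e^{-z}/b)$, as claimed.

If $p>0$, the herd opens with a cascade of $(\log(\beta/b)+o(1))/(2\varepsilon)$ periods. Every cascade ends with confidence in $[\lambda b,b)$. The next agent dissents with probability $p+o(1)$. Otherwise, confidence jumps to $b/(1-p)+o(1)$, and a cascade of $(\Delta+o(1))/(2\varepsilon)$ periods follows. The claim holds because $\mathbb P[Z\ge j\Delta]=(1-p)^j$.

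*Step 2: Contests when $p=0$.* By (5.2) and (A.2), the expected gain in confidence is at least $g(b-\eta)$ in each period of a contest. By optional stopping, the expected remaining length of a contest is always at most $1/g(b-\eta)=o(k_*)$. Markov's inequality, applied to successive blocks of $\lceil2/g(b-\eta)\rceil$ periods, then bounds its second moment by $Cg(b-\eta)^{-2}=o(\varepsilon^{-2})$.

We next show that $x_\tau$ converges in law to $\hat x_\infty$. Fix $\delta\in(0,b)$, and stop the benchmark at the first time $T$ at which its confidence exceeds $b-\delta$. This time is finite almost surely.

Consider any finite string of actions that takes the benchmark to time $T$. The cycle starts at confidence at most $\kappa\to0$, and $\pi,\Phi,\Psi$ are continuous on $[0,b)$. Thus the probability that the cycle opens with this string, and the beliefs along it, converge to their benchmark values. For small $\varepsilon$, the contest does not end before the string does, and the final confidence $u$ exceeds $b-\delta$.

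If $u\ge b-\eta$, the contest ends there. Otherwise, each further conforming action in the contest raises confidence by at least $g(b-\eta)/2$. A run of $n=o(1/\varepsilon)$ such actions therefore ends the contest, with the same sign and with confidence between $b-\eta$ and $\Phi_\delta:=\sup_{[b-\delta,b]}\Phi$. By the second inequality in (A.3), this run has probability at least
$$
\lambda^n\,\frac{b-\delta}{\Phi_\delta}=(1-o(1))\,\frac{b-\delta}{\Phi_\delta}.
$$

As $\delta\to0$, we have $\Phi_\delta\to b$. Also $\hat x_T\to\hat x_\infty$ almost surely, because $T$ either tends to infinity or eventually equals the time of absorption in the cascade region. Letting first $\varepsilon$ and then $\delta$ tend to zero proves the convergence of $x_\tau$.

*Step 3: Contests when $p>0$.* Call a period *active* if $u_t<b$, and call a maximal stretch of inactive periods within a contest a *pause*. A pause starts below $b+\eta$. It therefore lasts at most $1+\eta/(2b\varepsilon)$ periods, and it leaves confidence in $[\lambda b,b)$.

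In an active period, the agent conforms with probability at least $1/2$, and confidence then rises by at least $pb/2$. Hence $\lceil2/p\rceil+1$ successive conforming active periods suffice to end the contest. The number $J$ of remaining active periods thus has a geometric tail, uniformly over histories and small $\varepsilon$ and $\eta$. So, for any choice of $\eta\to0$, the remaining length of a contest has second moment $o(\varepsilon^{-2})$.

The same argument shows that the benchmark confidence is absorbed in $(b,\bar b]$ after finitely many actions. Fix a string of actions that takes the benchmark to absorption. Apply it to the successive active periods of the changing model, starting from any confidence at most $\kappa$.

By induction, the probabilities of these actions, and the beliefs immediately after them, converge to their benchmark values. Below $b$, this follows from continuity. When the benchmark confidence is exactly $b$, confidence at the next active period tends to $b$ from below, and the benchmark uses the left limits of $\pi,\Phi,\Psi$.

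Let $e$ be the largest discrepancy between the two sequences of beliefs, maximized over starting beliefs. Then $e\to0$, and $e$ does not depend on $\eta$, because $\kappa$ does not. There are countably many strings, so by diagonalization we can choose $\eta\to0$ with $e/\eta\to0$ for each of them. Along each string, the contest then ends exactly at the last action when $\varepsilon$ is small. The strings have total benchmark probability one, so $x_\tau$ converges in law to $\hat x_\infty$.

For binary signals we need a better bound on $N$. Let $\ell_t:=\log\frac{1+x_t}{1-x_t}$ and $c:=\log\frac{1+b}{1-b}$. The action in an active period shifts $\ell_t$ by exactly $\pm c$. Multiplying the belief by $\lambda$ shifts it by at most $C\varepsilon$, since $\bar b<1$. At the start of the cycle and after each pause, $\ell_t$ is within $C\varepsilon$ of $c\mathbb Z$. After the $j$th active period it is therefore within $C(j+1)\varepsilon$ of $c\mathbb Z$. A pause starting then has $|\ell_t|\le c+C(j+1)\varepsilon$, and so lasts $O(j)$ periods. Hence $N=O(J^2)$ and $\mathbb E[N]=O(1)$.

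*Step 4: Conclusion.* In both cases, $(\sigma,u_\tau)$ converges in law to $(\xi,B)$. Given the contest, the law of the herd's length depends only on $u_\tau$. Step 1 and the bounds on $N$ now give the convergence in (i). Also $H>0$ almost surely, since $Z>0$ when $p=0$ and $B>b$ when $p>0$. Parts (ii) and (iii) follow from the tail bounds above, and (iv) follows from (iii) and (A.4). ∎

**Proof of Theorem 2.** By Proposition 3(i) and (ii), $2\varepsilon\mathbb E[L]\to\mathbb E[H]$, uniformly over starting histories.

We first record how to pass from cycles to frequencies. Suppose each period carries a reward in $[0,1]$, and the total reward $W$ of a cycle is determined within a fixed number of further cycles. For fixed $\varepsilon$, the strong law applies to the rewards and to the lengths $L_i$ of successive cycles. Also $L_i/i\to0$ almost surely, by the second-moment bound and the Borel–Cantelli lemma. Hence, almost surely, every limit point of the average reward per period lies between
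$$
(1-o(1))\,2\rho\varepsilon\,\inf\mathbb E[W]\quad\text{and}\quad(1+o(1))\,2\rho\varepsilon\,\sup\mathbb E[W], \tag{A.5}
$$
where the infimum and supremum are over starting histories.

Let $\tilde a_t$ be the direction $\sigma$ of the cycle containing $t$. It differs from $a_t$ in at most $N+1$ periods per cycle. By (A.5) and Proposition 3(iii), replacing $a$ by $\tilde a$ changes long-run frequencies of disagreement by $o(1)$. For binary or continuous signals, the change is $o(\varepsilon k_*)$. Since $v_k$ has order $\varepsilon k_*$, the change is $o(v_k)$ in every case covered by the theorem.

Let $(\xi_i,H_i)_{i\ge1}$ be independent copies of $(\xi,H)$. Let $A$ be the step function on $[0,\infty)$ that takes the values $\xi_1,\xi_2,\ldots$ on consecutive intervals of lengths $H_1,H_2,\ldots$. By the uniformity in Proposition 3(i), any fixed number of consecutive pairs $(\sigma,2\varepsilon L)$ converge jointly to these copies. Therefore, viewed from the start of a cycle and with time multiplied by $2\varepsilon$, the path $\tilde a$ converges in law to $A$ in $L^1_{\rm loc}$, jointly with the cycle lengths. By Proposition 3(iii), so does the path $a$.

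Let $W\le k$ be the number of periods $t$ in a cycle with $\tilde a_t\ne\tilde a_{t+k}$. It is determined within $k$ further cycles.

*Case $0<r<\infty$.* The variable $2\varepsilon W$ is bounded, and it converges in law to
$$
\int_0^{H_1}\mathbf 1\big(A(z)\ne A(z+r)\big)\,dz.
$$
The integrand vanishes if $z+r<H_1$. Otherwise it has mean $1/2$ given $H_1$. Thus $2\varepsilon\mathbb E[W]\to\mathbb E[\min(H,r)]/2$. Since $v_k\to(1-e^{-r})/2$, (A.5) gives $\mathcal R_k\to R(r)$.

*Case $r=0$.* Since $H>0$, the current cycle and the next are both longer than $k$ with probability tending to one. On this event, $W=k$ if their directions differ, and $W=0$ otherwise. Hence $\mathbb E[W]/k\to1/2$. Since $v_k\sim\varepsilon k$, (A.5) gives $\mathcal R_k\to\rho$.

*Case $r=\infty$.* Fix $\delta,K>0$, and let $m:=\lceil\delta/\varepsilon\rceil$, $q:=\lceil K/\varepsilon\rceil$, and $M_t:=\frac1m\sum_{j=0}^{m-1}a_{t+j}$.

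Given $h_t$, a new cycle starts in $(t,t+q]$ with probability at least $1-C/K$. Let $S$ be the first such start, and condition on the history before $S$. Along any subsequence on which $2\varepsilon(t+q-S)$ converges, $M_{t+q}$ converges in law to the average of $A$ over a fixed interval. This average has mean zero. By compactness,
$$
\big|\mathbb E[M_{t+q}\mid h_t]\big|\le C/K+o(1),
$$
uniformly over histories.

Eventually $k\ge q$, so $a_t$ is determined by $h_{t+k-q}$. By the strong law, long-run averages of $a_tM_{t+k}$ are at most $C/K+o(1)$ in absolute value. Moreover,
$$
|a_ta_{t+k}-a_tM_{t+k}|\le\frac2m\sum_{j=0}^{m-1}\mathbf 1(a_{t+k}\ne a_{t+k+j}).
$$
By (A.1) with tolerance $b/2$, long-run averages of the right side are at most $C(\delta+\varepsilon)$. Letting $K\to\infty$ and $\delta\to0$ shows that long-run averages of $a_ta_{t+k}$ tend to zero. So the frequency of disagreement tends to $1/2$, as does $v_k$. ∎

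**Proof of Proposition 1.** For $0<r<\infty$, the inequality $R(r)\le1$ is equivalent to
$$
\mathbb E[(H-r)^+]\ge e^{-r}\,\mathbb E[H]. \tag{A.6}
$$

*(i)* Condition on $D:=\log(B/b)$, so that the right side of (A.6) is $e^{-r}(1+D)$. If $D\le r$, the left side is $e^{D-r}\ge e^{-r}(1+D)$, with equality only at $D=0$. If $D>r$, the left side is $1+D-r$, and
$$
e^r(1+D-r)\ge(1+r)(1+D-r)>1+D.
$$
Together with $\rho=1/(1+\mathbb E[D])$, this proves the dichotomy. Since $B\le\bar b<2b$, we also have $\rho>1/(1+\log2)$.

If $\mu$ is uniform, then $g(u)\le(b-u)/4$ and $\pi(u)\le(b-u)/(2b)$ for $u<b$. Thus $g(u)+b\pi(u)\le b-u$, which is equivalent to $\Phi(u)\le b$. Hence $B=b$.

To approach the infimum, spread mass $m$ uniformly on $[-\delta,\delta]$ and the rest uniformly on $\{b-\delta\le|y|\le b\}$. Let $\delta\to0$. Along each finite string of actions, the benchmark log-likelihood ratio converges to the following process. The first action gives it magnitude $c_1$. While its magnitude is in $(0,c)$, conformity adds $c_2$ and dissent moves it by $c$ in the opposite direction, where
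$$
c_2:=\log\frac{1+m+(1-m)b}{1+m-(1-m)b}<c_1:=\log\frac{1+(1-m)b}{1-(1-m)b}<c:=\log\frac{1+b}{1-b}.
$$
The magnitude stays in the set $\{c_1,\ c-c_1+c_2,\ c-c_1,\ c_1-c_2\}\subset(0,c)$ until an agent conforms at one of the first two values. This happens almost surely, and the magnitude is then at least $2c_2$, which tends to $2c$ as $m\to0$. So $B\to\bar b$ in probability as first $\delta$ and then $m$ tend to zero. Finally, $\bar b/b\to2$ as $b\to0$.

*(ii)* The benchmark confidence moves from $0$ to $b$, and then either returns to $0$ or is absorbed at $b/(1-p)$. Thus $H=\Delta+Z$ and $\mathbb E[H]=\Delta/p$. This gives the formula for $\rho$, and its range follows from $p\in(0,1/2)$.

The function $r\mapsto\mathbb E[(H-r)^+]/\mathbb E[H]$ is linear between multiples of $\Delta$. By memorylessness, it equals $(1-p)^j=e^{-j\Delta}$ at $r=j\Delta$. Strict convexity of $e^{-r}$ gives (A.6) and the equality cases.

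*(iii)* Let $b=1/2$, and put a small mass $m$ on each of $\pm b$, so that $p=3m/4$. By the intermediate value theorem, there is $u<b$, with $u=b-O(m)$, such that
$$
\frac{u+m(b-u)}{1-m(1-ub)}=b(1+m^2).
$$
Spread the remaining mass uniformly on two short intervals inside $(-u,u)$, of equal length and centered at $\pm(u-2mb)/(1-2m)$. Then $\int|y|\,\mu(dy)=u$, so the first action in the benchmark produces confidence $u$.

The second agent dissents with probability $m(1-ub)=p+O(m^2)$. Otherwise, $B=\Phi(u)=b(1+m^2)$. Since $\bar b/b=8/5$ and $\mathbb E[Z]=\Delta(1-p)/p=1-p/2+O(m^2)$,
$$
\mathbb E[H]\le1-p\Big(\frac12-\log\frac85\Big)+O(m^2).
$$
Because $\log(8/5)<1/2$, we obtain $\rho>1$ for small $m$. As $H>0$ almost surely, $R(r)\to\rho$ when $r\downarrow0$. ∎

**Proof of Theorem 1.** For unbounded signals, the first claim follows from Proposition 2. Otherwise signals are regular. Every subsequence has a further subsequence along which $2\varepsilon k$ converges to some $r\in[0,\infty]$. Along it, $\mathcal R_k\to R(r)\le1$ by Theorem 2 and Proposition 1.

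For the second claim, use the cycles constructed for $k=\lceil1/\varepsilon\rceil$, and let $W$ count the dissents in a cycle. The last agent dissents. The first agent belongs to the contest and dissents with probability tending to $\pi(0)=1/2$. Thus $\mathbb E[W]\ge3/2-o(1)$. Since $v_1=\varepsilon$, (A.5) gives $\liminf\underline{\mathcal R}_1\ge3\rho$. Finally, $\mathbb E[H]\le\log(\bar b/b)+1<1+\log2$. ∎

**Proof of Proposition 4.** We have $\mathbb P[a_t=\theta_t\mid h_t]=(1+u_{t+1}/\lambda)/2$. Use the cycles for $k=\lceil1/\varepsilon\rceil$. By (A.5) and Proposition 3(iv), almost surely all limit points of $\frac1n\sum_{t\le n}u_t$ lie within a deterministic $o(1)$ of $\rho\,\mathbb E[B]$. Take expectations, using Fatou's lemma in both directions. ∎

**Proof of Proposition 5.** Let $x_t$ now denote the expectation of $\theta_t$ given all past signals. Optimality gives $x_{t+1}=a_t|x_{t+1}|$, so the proof of Lemma 1 applies with signal histories in place of action histories. By Bayes' rule,
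$$
\begin{aligned}
\mathbb E[x_{t+1}^2\mid y_1,\ldots,y_{t-1}]&=\lambda^2\Big(x_t^2+\int\frac{y^2(1-x_t^2)^2}{1+x_ty}\,\mu(dy)\Big)\\
&\ge\lambda^2x_t^2+\frac{\lambda^2}{2}(1-x_t^2)^2\int y^2\,\mu(dy).
\end{aligned}
$$
By the strong law, long-run averages of $(1-x_t^2)^2$ are $O(\varepsilon)$. Hence, for each fixed $\delta>0$, the event $\{|x_t|<1-\delta\}$ has upper long-run frequency $O(\varepsilon)$. The proof of Proposition 2 now applies with $b$ and $\bar b$ replaced by one. ∎

## References

Andersen, T. G., T. Bollerslev, F. X. Diebold, and P. Labys (2000): "Great Realizations," *Risk*, 13, 105–108.

Banerjee, A. V. (1992): "A Simple Model of Herd Behavior," *Quarterly Journal of Economics*, 107, 797–817.

Bikhchandani, S., D. Hirshleifer, and I. Welch (1992): "A Theory of Fads, Fashion, Custom, and Cultural Change as Informational Cascades," *Journal of Political Economy*, 100, 992–1026.

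Dasaratha, K., B. Golub, and N. Hak (2023): "Learning from Neighbours about a Changing State," *Review of Economic Studies*, 90.

Feller, W. (1971): *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley.

Hann-Caruthers, W., V. V. Martynov, and O. Tamuz (2018): "The Speed of Sequential Asymptotic Learning," *Journal of Economic Theory*, 173, 383–409.

Herrera, H., and J. Hörner (2012): "A Necessary and Sufficient Condition for Information Cascades," working paper.

Huang, W. (2022): "Action Volatility in a Changing World," arXiv:2208.14570, revised version.

Lévy, R., M. Pęski, and N. Vieille (2024): "Stationary Social Learning in a Changing Environment," *Econometrica*, 92; arXiv:2201.02122.

Moscarini, G., M. Ottaviani, and L. Smith (1998): "Social Learning in a Changing World," *Economic Theory*, 11, 657–665.

Smith, L., and P. Sørensen (2000): "Pathological Outcomes of Observational Learning," *Econometrica*, 68, 371–398.
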